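\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of well-posedness for the transformed POD-Galerkin model with small controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galerkin reduction of a linear control system by transformed proper orthogonal decomposition (POD) leads to a nonlinear equation whose mass matrix can become singular. Breiten, Burela and Schulze proved that this equation is uniquely solvable for controls below an explicit threshold. They assume that the modes are transported by the strongly continuous group of the system, that they lie in the domain of the squared generator, and that the mass matrix is invertible initially. We give a shorter proof under the same assumptions. We estimate solutions of the implicit equation directly and then cut off the control. A solution of the truncated equation solves the original one with a control that is no larger, so the same estimate shows that the cutoff is never active. No exit times, continuation arguments or Schur complements are needed. The proof doubles the threshold for general groups. It also recovers the separate threshold for unitary groups, under the same additional independence condition on the modes. Existence of an optimal control for large regularization and the optimality system for local minimizers below the threshold are deduced from the truncated equation.
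\end{abstract}

\noindent{\small\textbf{Keywords:} model order reduction, transformed proper orthogonal decomposition, well-posedness, optimal control}\\
\noindent{\small\textbf{AMS subject classifications:} 34A09, 34A12, 49J15, 49K15}

\section{Introduction}\label{sec:intro}

This paper concerns a reduced-order model (ROM) for the control system
\begin{equation}\label{eq:fom}
 \dot y(t)=\cA y(t)+\cB u(t),\qquad t\in(0,T],\qquad y(0)=y_0,
\end{equation}
in which $\cA$ generates a strongly continuous group $\cT$ on a Hilbert space $H$ and $\cB\colon\R^m\to H$ is linear. The standard example is periodic advection, for which $\cT$ consists of shifts.

Traveling profiles are often poorly approximated in fixed subspaces of low dimension; see the survey \cite{HPU26}. The shifted POD \cite{RSSM18} and the more general transformed POD (tPOD) therefore let the modes move. Black, Schulze and Unger \cite{BSU20} derived the associated Galerkin ROM, which is an instance of the Dirac--Frenkel principle \cite[Chapter~II]{Lub08}, and pointed out that its mass matrix may degenerate. For the use of such models in optimal control, see \cite{BBS24,BBS26,BBS26b}. Degeneracy is a common obstacle for nonlinear parametrizations. It can be avoided by modifying the dynamics, as in \cite{RP26}, or excluded by hypothesis, as in \cite{CV26}.

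The work closest to ours is that of Breiten, Burela and Schulze \cite{BBS26}. Their main result \cite[Theorem~3.1]{BBS26} states that the unmodified tPOD-Galerkin ROM is well posed on $[0,T]$ if the $L^2$ norm of $u$ is below an explicit number $\varepsilon_*$. A second threshold $\varepsilon_{\mathrm{un}}$ applies to unitary groups when the modes and their images under $\cA$ are linearly independent. Their proof constructs a maximal solution, confines it to a tube by a first-exit argument, shows that it has a limit at the end of its interval of existence, and continues it. The unitary case needs a separate analysis of the block equations by means of a Schur complement, followed by a second continuation. We know of no other proof of this theorem.

Our argument reverses the order of existence and estimates. We first show that \emph{every} solution of the implicit equation, for \emph{every} control in a small ball, lies in one compact set on which the mass matrix is invertible. We then multiply the control by a cutoff function of the state. The resulting equation is globally Lipschitz. Since the modified control still belongs to the ball, the cutoff equals one along the solution.

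All our results are proved under Assumption~\ref{asmp} below, which is the assumption of \cite{BBS26}: the modes belong to $\mathcal D(\cA^2)$, they are all transformed by $\cT$ with one common parameter, and the initial mass matrix is invertible. The contributions are as follows.
\begin{itemize}
 \item Theorem~\ref{thm:main} contains both parts of \cite[Theorem~3.1]{BBS26}, with $2\varepsilon_*$ in place of $\varepsilon_*$. The only existence result used in its proof is the contraction principle.
 \item Remark~\ref{rem:sharp} shows by an example that $\varepsilon_{\mathrm{un}}$ cannot be increased in general.
 \item Theorems~\ref{thm:control} and~\ref{thm:foc} recover \cite[Theorems~3.3 and~3.5]{BBS26}, that is, the existence of an optimal control for large regularization and the first-order conditions at local minimizers below the threshold.
\end{itemize}

The individual tools are not new. The basic estimate \eqref{eq:energy} expresses that the Dirac--Frenkel principle is an orthogonal projection \cite{Lub08}. An operator form of it appears in \cite{BBS26}, and so does the perturbation bound that leads to \eqref{eq:g}. Separating variables in a differential inequality is the device of Bihari's lemma \cite{Bih56}. Truncating in such a way that a known a priori bound applies to the truncated problem is the idea of the usual proof of Schaefer's fixed point theorem \cite{Sch55}.

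Section~\ref{sec:rom} describes the ROM. Section~\ref{ssec:wp} proves well-posedness, Section~\ref{ssec:oc} draws the consequences for optimal control, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_H$ and $\langle\cdot,\cdot\rangle_H$ for the norm and inner product of $H$. The spaces $L^p$ and $H^1$ are taken over $(0,T)$, with values in the space indicated by the context. A dot denotes a time derivative and a prime any other derivative. Relations that involve time derivatives or controls hold almost everywhere.

\section{The tPOD-Galerkin method}\label{sec:rom}

We adopt the setting and the symbols of \cite[Section~3.2]{BBS26}.

\begin{asmp}\label{asmp}
The Hilbert space $H$ is real, $T>0$, and $\cB\colon\R^m\to H$ is linear with $b:=\|\cB\|>0$. The operator $\cA$ generates a strongly continuous group $\cT$ on $H$, and $C_\cT\ge1$, $\omega_\cT\ge0$ satisfy
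\[
 \|\cT(s)\|\le C_\cT e^{\omega_\cT|s|}\qquad\text{for all }s\in\R .
\]
The modes $\phi_1,\dots,\phi_\ell\in\mathcal D(\cA^2)$ are orthonormal. We put $V\beta:=\sum_{i}\beta_i\phi_i$ for $\beta\in\R^\ell$ and $W:=\cA V$. The initial value $w_0=(\alpha_0,z_0)\in\R^\ell\times\R$ is such that $\phi_1,\dots,\phi_\ell,W\alpha_0$ are linearly independent.
\end{asmp}

The state of \eqref{eq:fom} is approximated by $Y(w):=\cT(z)V\alpha$, where $w=(\alpha,z)\in\R^\ell\times\R$. Since the modes lie in $\mathcal D(\cA^2)$, the map $Y\colon\R^{\ell+1}\to H$ is of class $C^2$, and
\begin{equation}\label{eq:tangent}
 Y'(w)\xi=\cT(z)(V\beta+\eta W\alpha)\qquad\text{for }\xi=(\beta,\eta)\in\R^\ell\times\R .
\end{equation}
In particular, $\cA Y(w)=Y'(w)e_z$ with $e_z:=(0,1)$. The Galerkin condition $Y'(w)^*\big(Y'(w)\dot w-\cA Y(w)-\cB u\big)=0$ thus gives the ROM
\begin{equation}\label{eq:rom}
 \sM(w)(\dot w-e_z)=\sB(w)u,\qquad w(0)=w_0,
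\end{equation}
whose coefficients $\sM(w):=Y'(w)^*Y'(w)$ and $\sB(w):=Y'(w)^*\cB$ are of class $C^1$. A \emph{solution} for a control $u\in L^2$ is an absolutely continuous function $w\colon[0,T]\to\R^{\ell+1}$ that satisfies \eqref{eq:rom}. The definition does not require the mass matrix $\sM(w(t))$ to be invertible.

\section{Well-posedness and optimal control of the reduced-order model}\label{sec:main}

\subsection{The reduced state equation}\label{ssec:wp}

By Assumption~\ref{asmp}, the numbers
\[
 \sigma:=\min_{\|(\beta,\eta)\|=1}\|V\beta+\eta W\alpha_0\|_H,\qquad d:=\|W\|
\]
are positive. Here $\sigma^2$ is the smallest eigenvalue of the Gram matrix of $\phi_1,\dots,\phi_\ell,W\alpha_0$. The two thresholds of \cite[Theorem~3.1]{BBS26} are
\[
 \varepsilon_*:=\frac{\sigma^2}{4dbC_\cT\sqrt T}\,e^{-\omega_\cT(|z_0|+T+\sigma/(2d))},
 \qquad
 \varepsilon_{\mathrm{un}}:=\frac{\|\alpha_0\|}{b\sqrt T}.
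\]

\begin{thrm}\label{thm:main}
Under Assumption~\ref{asmp}, suppose that
\begin{enumerate}
 \item[\textup{(a)}] $\varepsilon=2\varepsilon_*$, or
 \item[\textup{(b)}] $\varepsilon=\varepsilon_{\mathrm{un}}$, the group $\cT$ is unitary, and $\phi_1,\dots,\phi_\ell,\cA\phi_1,\dots,\cA\phi_\ell$ are linearly independent.
\end{enumerate}
Let $0\le R<\varepsilon$. Then \eqref{eq:rom} has exactly one solution $w=(\alpha,z)$ for each $u$ with $\|u\|_{L^2}\le R$. It belongs to $H^1$, and $\|w\|_{H^1}\le C_R$ with a constant $C_R$ that does not depend on $u$.
\end{thrm}

\begin{proof}
\emph{Step 1: a priori estimate.} Let $w$ be any solution for any control with $\|u\|_{L^2}\le R$, so that $\|u\|_{L^1}\le\sqrt T R$. Testing \eqref{eq:rom} with $v:=\dot w-e_z$ gives $\|Y'(w)v\|_H^2=\langle Y'(w)v,\cB u\rangle_H$, hence
\begin{equation}\label{eq:energy}
 \|Y'(w)v\|_H\le b\|u\| .
\end{equation}
We claim that there is $c>0$, independent of $u$ and $w$, such that
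\begin{equation}\label{eq:claim}
 \|Y'(w(t))\xi\|_H\ge c\|\xi\|\qquad\text{for all }t\in[0,T]\text{ and }\xi=(\beta,\eta).
\end{equation}

In case (a), let $r(t):=\int_0^t\|v(s)\|\dd s$. Then $\|\alpha-\alpha_0\|\le r$ and $|z|\le|z_0|+T+r$. By \eqref{eq:tangent},
$\sigma\|\xi\|\le\|V\beta+\eta W\alpha_0\|_H\le\|\cT(-z)Y'(w)\xi\|_H+d\,r\|\xi\|$, and therefore
\begin{equation}\label{eq:g}
 \|Y'(w)\xi\|_H\ge g(r)\|\xi\|,\qquad
 g(s):=C_\cT^{-1}e^{-\omega_\cT(|z_0|+T+s)}\max\{\sigma-sd,0\}.
\end{equation}
For $\xi=v$, this and \eqref{eq:energy} give $g(r)\dot r\le b\|u\|$. Integration yields
\[
 \int_0^{r(t)}g(s)\dd s\le b\sqrt T R<2b\sqrt T\varepsilon_*=\frac\sigma d\,g\Big(\frac{\sigma}{2d}\Big)\le\int_0^{\sigma/d}g(s)\dd s ,
\]
where the last inequality holds because $g$ is convex. Thus $r(t)\le s_R$, where $s_R\in[0,\sigma/d)$ is defined by $\int_0^{s_R}g(s)\dd s=b\sqrt T R$. As $g$ is nonincreasing, \eqref{eq:claim} holds with $c=g(s_R)$.

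In case (b), the curve $x(t):=Y(w(t)-te_z)$ satisfies $\|x\|_H=\|\alpha\|$ and $\dot x=\cT(-t)Y'(w)v$. By \eqref{eq:energy}, its length is at most $b\sqrt T R$, so $\|\alpha(t)\|\ge a:=\|\alpha_0\|-b\sqrt T R>0$. Linear independence provides $\gamma>0$ with $\|V\beta+W\tilde\beta\|_H\ge\gamma\|(\beta,\tilde\beta)\|$ for all $\beta,\tilde\beta\in\R^\ell$. The choice $\tilde\beta=\eta\alpha$ gives \eqref{eq:claim} with $c=\gamma\min\{1,a\}$.

In both cases, \eqref{eq:energy} and \eqref{eq:claim} imply $\|v\|\le b\|u\|/c$. Consequently $\|\dot w\|_{L^2}\le\sqrt T+bR/c$, and $w$ takes its values in the compact set
\[
 \cK:=\big\{\tilde w\in\R^{\ell+1}\ :\ \|\tilde w-w_0\|\le T+b\sqrt T R/c,\ \ \lambda_{\min}(\sM(\tilde w))\ge c^2\big\}.
\]
This proves the $H^1$ bound.

\emph{Step 2: cutting off the control.} Choose a smooth function $\chi\colon\R^{\ell+1}\to[0,1]$ that equals one near $\cK$ and has compact support in the open set $\{\det\sM\ne0\}$. Let $F:=\chi\sM^{-1}\sB$, extended by zero. This function is $C^1$ with compact support, so it has a global Lipschitz constant $L$. Therefore
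\begin{equation}\label{eq:cut}
 \dot w=e_z+F(w)u,\qquad w(0)=w_0,
\end{equation}
has exactly one solution on $[0,T]$. Indeed, its Picard map is a $\frac12$-contraction on $C([0,T];\R^{\ell+1})$ for the Bielecki norm $\sup_t\exp\big(-2L\int_0^t\|u(s)\|\dd s\big)\|w(t)\|$, cf.~\cite{Bie56}.

Let $\|u\|_{L^2}\le R$. Since $\sM F=\chi\sB$, the solution $w$ of \eqref{eq:cut} solves \eqref{eq:rom} with the control $\chi(w)u$, whose norm is again at most $R$. By Step~1, $w$ stays in $\cK$. Hence $\chi(w)\equiv1$, and $w$ solves \eqref{eq:rom} with the control $u$. Conversely, every solution of \eqref{eq:rom} with the control $u$ stays in $\cK$ and so solves \eqref{eq:cut}. This gives uniqueness.
\end{proof}

\begin{rmrk}\label{rem:bounded}
In case (b), unitarity can be weakened to $\omega_\cT=0$ if the threshold is replaced by $\varepsilon_{\mathrm{un}}/C_\cT$. The curve $x(t):=Y(w(t)-(z_0+t)e_z)$ then satisfies $\|x(0)\|_H=\|\alpha_0\|$, $\|\dot x\|_H\le C_\cT b\|u\|$ and $\|x\|_H\le C_\cT\|\alpha\|$. Hence \eqref{eq:claim} holds with $a=\|\alpha_0\|/C_\cT-b\sqrt T R$ and $c=\gamma\min\{1,a\}/C_\cT$, and the rest of the proof is unchanged.
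\end{rmrk}

\begin{rmrk}\label{rem:sharp}
The threshold in case (b) cannot be increased in general. Let $H=\R^2$, $m=2$, $\cB=I$, and let $\cT(s)$ be the rotation by the angle $s$. Take $\ell=1$, $\phi_1=(1,0)$ and $(\alpha_0,z_0)=(1,0)$, so that $\varepsilon_{\mathrm{un}}=T^{-1/2}$. For $0<\tau<T$, set $u(t)=-\tau^{-1}\cT(t)\phi_1$ on $[0,\tau]$ and $u(t)=0$ afterwards. Then $\alpha(t)=\max\{1-t/\tau,0\}$, together with \emph{any} $z\in H^1$ such that $z(t)=t$ on $[0,\tau]$, satisfies $Y'(w)(\dot w-e_z)=\cB u$ and hence \eqref{eq:rom}. Uniqueness therefore fails, while $\|u\|_{L^2}=\tau^{-1/2}\to\varepsilon_{\mathrm{un}}$ as $\tau\to T$.
\end{rmrk}

\subsection{tPOD-based optimal control}\label{ssec:oc}

For $y_{\mathrm d}\in L^2(0,T;H)$ and $\mu>0$, the reduced optimal control problem is
\begin{equation}\label{eq:ocp}
 \min\ \cJ(w,u):=\frac12\int_0^T\|Y(w)-y_{\mathrm d}\|_H^2\dd t+\frac\mu2\|u\|_{L^2}^2
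 \qquad\text{subject to \eqref{eq:rom}}.
\end{equation}
The function $w^0(t):=w_0+te_z$ solves \eqref{eq:rom} for $u=0$, and we write $J_0:=\cJ(w^0,0)$. Step~2 above shows that, on the whole ball $\|u\|_{L^2}\le R$, the constraint is equivalent to the single explicit equation \eqref{eq:cut}. The next two theorems, which are due to \cite{BBS26} apart from the larger threshold, now follow by the usual direct method and adjoint calculus.

\begin{thrm}\label{thm:control}
In the setting of Theorem~\ref{thm:main}, let $0<R<\varepsilon$ and $\mu>2J_0/R^2$. Then \eqref{eq:ocp} has a minimizer $(\bar w,\bar u)$, and $\|\bar u\|_{L^2}<R$.
\end{thrm}

\begin{proof}
Take a minimizing sequence with $\cJ(w_n,u_n)\le J_0$. Then $\|u_n\|_{L^2}^2\le2J_0/\mu<R^2$, so $(w_n,u_n)$ satisfies \eqref{eq:cut} and $\|w_n\|_{H^1}\le C_R$. Along a subsequence, $u_n\rightharpoonup\bar u$ in $L^2$ and, by the Arzel\`a--Ascoli theorem, $w_n\to\bar w$ uniformly. Then $F(w_n)\to F(\bar w)$ uniformly, and we may pass to the limit in
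\[
 w_n(t)=w_0+te_z+\int_0^tF(w_n(s))u_n(s)\dd s .
\]
Thus $(\bar w,\bar u)$ satisfies \eqref{eq:cut}. It also satisfies \eqref{eq:rom}, because $\|\bar u\|_{L^2}^2\le2J_0/\mu<R^2$. The tracking term converges and the norm is weakly lower semicontinuous, so $(\bar w,\bar u)$ is optimal.
\end{proof}

\begin{thrm}\label{thm:foc}
In the setting of Theorem~\ref{thm:main}, let $(\bar w,\bar u)$ be a local minimizer of \eqref{eq:ocp} in $H^1\times L^2$ with $\|\bar u\|_{L^2}<\varepsilon$. Then there is exactly one $\lambda\in H^1(0,T;\R^{\ell+1})$ with
\begin{equation}\label{eq:foc}
 \sM\dot\lambda=\sE\lambda-f,\qquad\lambda(T)=0,\qquad\mu\bar u+\sB^\top\lambda=0 .
\end{equation}
Here all coefficients are evaluated at $\bar w$, $f:=(Y')^*(Y-y_{\mathrm d})$, and the matrix $\sE$ is defined by
\begin{equation}\label{eq:E}
 \xi^\top\sE\zeta=\langle Y''(\xi,\zeta),Y'\bar v-\cB\bar u\rangle_H
 -\langle Y''(e_z,\xi),Y'\zeta\rangle_H-\langle Y''(\dot{\bar w},\zeta),Y'\xi\rangle_H
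\end{equation}
for $\xi,\zeta\in\R^{\ell+1}$, where $\bar v:=\dot{\bar w}-e_z$.
\end{thrm}

\begin{proof}
Fix $R$ with $\|\bar u\|_{L^2}<R<\varepsilon$ and the corresponding $F$. Define the matrix function $\sD\in L^2$ by $\sD\xi:=(F'(\bar w)\xi)\bar u$. For $h\in L^2$ and small $|s|$, let $w_s$ be the state for the control $\bar u+sh$. Gr\"onwall's inequality applied to \eqref{eq:cut} gives $\|w_s-\bar w\|_{L^\infty}=O(|s|)$. Since $F'$ is uniformly continuous, it follows that
\[
 \dot w_s-\dot{\bar w}=\sD(w_s-\bar w)+sF(\bar w)h+o(|s|)\qquad\text{in }L^2 .
\]
By Gr\"onwall's inequality again, $(w_s-\bar w)/s$ converges in $H^1$ to the solution $q$ of $\dot q=\sD q+F(\bar w)h$, $q(0)=0$. Let $p\in H^1$ be the unique solution of the linear problem
\begin{equation}\label{eq:p}
 -\dot p=\sD^\top p+f,\qquad p(T)=0 .
\end{equation}
Minimality and integration by parts give
\[
 0=\int_0^T\big(f^\top q+\mu\bar u^\top h\big)\dd t=\int_0^T\big(F(\bar w)^\top p+\mu\bar u\big)^\top h\dd t ,
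\]
so $\mu\bar u+F(\bar w)^\top p=0$.

Since $\bar w\in H^1$ has values in $\cK$, the substitution $p=\sM\lambda$ is a bijection of $H^1$. It turns the last identity and \eqref{eq:p} into \eqref{eq:foc} with $\sE=-\dot\sM-\sD^\top\sM$, where $\dot\sM:=\frac{\mathrm d}{\mathrm dt}\sM(\bar w)$. It remains to identify this matrix. For fixed $t$, we have $\langle Y'(w)\zeta,Y'(w)F(w)\bar u-\cB\bar u\rangle_H=0$ for all $w$ near $\cK$. We differentiate this identity at $\bar w$ in the direction $\xi$, and we differentiate $\xi^\top\sM\zeta=\langle Y'\xi,Y'\zeta\rangle_H$ in time. The results are
\begin{align*}
 -\xi^\top\sD^\top\sM\zeta&=\langle Y''(\xi,\zeta),Y'\bar v-\cB\bar u\rangle_H+\langle Y''(\bar v,\xi),Y'\zeta\rangle_H,\\
 -\xi^\top\dot\sM\zeta&=-\langle Y''(\dot{\bar w},\xi),Y'\zeta\rangle_H-\langle Y''(\dot{\bar w},\zeta),Y'\xi\rangle_H .
\end{align*}
Their sum is \eqref{eq:E}.
\end{proof}

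\begin{rmrk}
To compare \eqref{eq:E} with \cite{BBS26}, put $P(z):=\cT(z)V$, $M_1:=P^*P$, $N:=P^*P'$, $M_2:=(P')^*P'$ and $B_2:=(P')^*\cB$, and omit the bars. Inserting
\[
 Y''\big((\beta,\eta),(\tilde\beta,\tilde\eta)\big)=P'(\eta\tilde\beta+\tilde\eta\beta)+\eta\tilde\eta P''\alpha
 \qquad\text{and}\qquad P^*P''=N'-M_2
\]
into \eqref{eq:E} yields the blocks
\begin{align*}
 E_{11}&=-N^\top-\dot zN, &
 E_{12}&=2(\dot z-1)M_2\alpha+(N^\top-N)\dot\alpha-\dot zN'\alpha-B_2u,\\
 E_{21}&=(N^\top\dot\alpha-N'\alpha-B_2u)^\top, &
 E_{22}&=\alpha^\top\big(((N')^\top-2M_2)\dot\alpha-M_2'\alpha-B_2'u\big).
\end{align*}
Because $M_1'=N+N^\top$, these are the coefficients of \cite[Theorem~3.5]{BBS26}.
\end{rmrk}

\section{Conclusion and outlook}\label{sec:conclusion}

Under Assumption~\ref{asmp}, well-posedness of the tPOD-Galerkin ROM for small controls rests on two facts. The Galerkin projection does not increase the norm of the forcing, and a ball of controls is stable under multiplication by functions with values in $[0,1]$. The first fact keeps all solutions in a compact set on which the mass matrix is invertible. The second turns this bound into existence. Remark~\ref{rem:sharp} shows that uniqueness needs some restriction on the control. We do not claim that $2\varepsilon_*$ is the best threshold for general groups, and we leave open whether \eqref{eq:ocp} has a minimizer for every $\mu>0$.

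\begin{thebibliography}{99}

\bibitem{Bie56}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl.~III}, 4:261--264, 1956.

\bibitem{Bih56}
I.~Bihari.
A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations.
\emph{Acta Math. Acad. Sci. Hungar.}, 7:81--94, 1956.

\bibitem{BSU20}
F.~Black, P.~Schulze, and B.~Unger.
Projection-based model reduction with dynamically transformed modes.
\emph{ESAIM Math. Model. Numer. Anal.}, 54(6):2011--2043, 2020. arXiv:1912.11138.

\bibitem{BBS24}
T.~Breiten, S.~Burela, and P.~Schulze.
Optimal control for a class of linear transport-dominated systems via the shifted proper orthogonal decomposition.
arXiv:2412.18950.

\bibitem{BBS26}
T.~Breiten, S.~Burela, and P.~Schulze.
Optimal control for a class of linear evolution equations with transformed proper orthogonal decomposition.
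arXiv:2603.28442, 2026. Numbering refers to the revised version, which treats general groups.

\bibitem{BBS26b}
T.~Breiten, S.~Burela, and P.~Schulze.
A first-optimize-then-reduce framework for optimal control with the shifted proper orthogonal decomposition.
arXiv:2606.02064, 2026.

\bibitem{CV26}
B.~Carrel and T.~Vanzan.
Dynamical low-rank approximations for the optimal control of matrix ODEs.
arXiv:2610.29554, 2026.

\bibitem{HPU26}
J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger.
Nonlinear model reduction for transport-dominated problems.
arXiv:2602.01397, 2026.

\bibitem{Lub08}
C.~Lubich.
\emph{From Quantum to Classical Molecular Dynamics: Reduced Models and Numerical Analysis}.
European Mathematical Society, Z\"urich, 2008.

\bibitem{RP26}
M.~Raviola and B.~Peherstorfer.
Dirac--Frenkel dynamics with inertia for nonlinearly parametrized solutions of evolution problems.
arXiv:2606.24769, 2026.

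\bibitem{RSSM18}
J.~Reiss, P.~Schulze, J.~Sesterhenn, and V.~Mehrmann.
The shifted proper orthogonal decomposition: a mode decomposition for multiple transport phenomena.
\emph{SIAM J. Sci. Comput.}, 40(3):A1322--A1344, 2018.

\bibitem{Sch55}
H.~Schaefer.
\"Uber die Methode der a priori-Schranken.
\emph{Math. Ann.}, 129:415--416, 1955.

\end{thebibliography}

\end{document}
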